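# The Value of Knowing the Optimal Gain in Continuous Time Associative Bandit Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study bandit problems with side information in which actions take a random time and the aim is to maximize the reward per unit time. We ask how much exploration is saved when the decision maker is told a single number, the optimal rate of return, to accuracy $\varepsilon$. For side information of probability $p$ and an option with gap $\Delta$, we show that the factor $\log n$ in the classical regret bound is replaced by the logarithm of $\min\{np\Delta^2,(1+n\varepsilon^2)/p\}$, while the constant in front of it is unchanged. Thus exact knowledge eventually replaces $\log n$ by $\log(1/p)$. We give an index policy that attains this bound uniformly over time, up to lower order terms, and we prove that the leading constant cannot be improved.

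## 1 Introduction

A bandit learner who starts with no knowledge must explore forever, and its regret after $n$ decisions grows like $\log n$ [Lai and Robbins, 1985]. György et al. [2007] introduced a continuous time version of the problem with side information. Tasks of random types reach a single machine, and each can be processed in several ways, with unknown rewards and durations. The best option for a task maximizes the expected reward minus $\lambda^*$ times the expected duration, where the *optimal gain* $\lambda^*$ is the best achievable rate of return. The learner therefore has two jobs: it must estimate $\lambda^*$, which ties the task types together, and it must explore.

Suppose that the first job has been done for it. For example, the manager of a computer centre may know what a perfectly run centre with the same clientele earns per hour, without knowing how that centre is run. One might expect the problem to split into ordinary bandits, one per task type, each with logarithmic regret. However, the manager can now read the regret off the books, and can stop experimenting when they balance. On the other hand, a shortfall does not reveal which task type is being mishandled. What is this one number worth, and how accurate must it be?

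Let $p(x)$ be the probability of type $x$, let $\Delta_i(x)$ be the gap of option $i$ at $x$, and suppose that $\lambda^*$ is known to lie in an interval of length $\varepsilon$. For unit noise, our answer is that the regret is governed by

$$
\mathcal H_n={\sum_{x,i}}'\,\frac{2L_i(x)}{\Delta_i(x)},\qquad
L_i(x)=\log\Big(e+\min\Big\{np(x)\Delta_i(x)^2,\ \frac{1+n\varepsilon^2}{p(x)}\Big\}\Big), \tag{1}
$$

where $\sum'$ runs over the suboptimal pairs. With $S$ equally likely types, constant gaps and $\varepsilon\ll 1/S$, this gives three phases. The advice is worthless up to about $S^2$ decisions. The regret then stays flat, at order $S\log S$, up to about $\varepsilon^{-2}$ decisions. After that it grows again with the classical slope. Advice coarser than $1/S$ does not change the leading term at all.

Without side information, bounded regret from a known optimal mean goes back to Lai and Robbins [1984]. Bubeck et al. [2013] and Bubeck and Liu [2013] gave explicit bounds when a lower bound on the gaps is also known. Without that assumption, Garivier et al. [2019] obtained $O(\sum_i\Delta_i^{-1}\log(17/\Delta_i))$. This can be applied with side information by treating policies as arms, but there are exponentially many of them. Bounded regret relative to a known target level is studied under the name of satisficing, in bandits [Michel *et al.*, 2023; Feng *et al.*, 2025] and in Markov decision problems [Hajiabolhassan and Ortner, 2023]. So boundedness at $\varepsilon=0$ is to be expected. Our contribution is the size of the regret: its dependence on $p$ and $\varepsilon$, and its leading constant. To our knowledge these are new even for unit durations.

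Our index uses the exploration level of Lai [1987] (see also [Audibert and Bubeck, 2009]) and an iterated logarithm width as in [Jamieson *et al.*, 2014]. Within the given interval, the gain is estimated by the Robbins–Monro update of Neely [2021]; see [Boursier *et al.*, 2021] for another estimator. The new ingredient is a cap on exploration that depends on the learner's own observed regret.

Section 2 describes the model and the algorithm, and Section 3 collects the probabilistic estimates. Section 4 contains the upper and lower bounds, and Section 5 concludes.

## 2 The algorithm

The side information $x_1,x_2,\dots$ is i.i.d. with an unknown distribution $p>0$ on a set $\mathcal X$ of $S$ elements. In trial $t$ the decision maker sees $x_t$ and selects $I_t\in\mathcal A=\{1,\dots,K\}$, where $K\ge2$. It then observes a reward $r_t$ and a delay $\delta_t$. Each pair $(x,i)$ has its own i.i.d. sequence of reward–delay pairs, with means $r_i(x)$ and $\delta_i(x)$, and its $N$th use reveals the $N$th element. All these sequences, and the sequence $(x_t)$, are independent.

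For a price of time $\lambda$, let

$$
\mu_i(x,\lambda)=r_i(x)-\lambda\delta_i(x),\qquad \Phi(\lambda)=\sum_xp(x)\max_i\mu_i(x,\lambda).
$$

The optimal gain $\lambda^*$ is the root of the decreasing function $\Phi$. The relative values are $q_i(x)=\mu_i(x,\lambda^*)$ and the gaps are $\Delta_i(x)=\max_jq_j(x)-q_i(x)$. We write $\Delta_{\min}$ for the smallest positive gap. The regret of György et al. [2007] and the accumulated gap are

$$
R_n=\lambda^*\sum_{t=1}^n\delta_t-\sum_{t=1}^nr_t,\qquad \bar R_n=\sum_{t=1}^n\Delta_{I_t}(x_t).
$$

They have the same expectation, since $\Phi(\lambda^*)=0$.

The decision maker is given an interval $J=[\lambda_-,\lambda_+]$ of length $\varepsilon\ge0$ that contains $\lambda^*$. We assume the following.

* **(A1)** $\delta_{\min}\le\delta_i(x)\le1$, where $\delta_{\min}>0$ is known.
* **(A2)** For all $\lambda\in J$ we have $|\mu_i(x,\lambda)|\le1$, and a sample $(r,\delta)$ of $(x,i)$ satisfies $\mathbb E\,e^{\theta(r-\lambda\delta-\mu_i(x,\lambda))}\le e^{\theta^2/2}$ for all real $\theta$.
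* **(A3)** Each $x$ has exactly one optimal option.

With bounded rewards, and delays bounded above and away from zero, (A1) and (A2) amount to a choice of units. The problem without advice corresponds to taking for $J$ the range of all possible gains.

Fix $\eta\in(0,1/20]$ and put $a=1+\eta$, $\ell(z)=1+\log z$ and $w_t=4\sqrt{t\log\ell(t)}$. Before trial $t$ the algorithm computes

$$
D_t=\Big(\sum_{s<t}(\lambda_-\delta_s-r_s)-w_t\Big)_+,\qquad B_t=t+\varepsilon^2t^2+D_t^2 .
$$

Here $D_t$ is the part of the observed shortfall that noise does not explain. Roughly, $\sqrt{B_t}$ is the largest regret compatible with the books.

Let $T(x,t)$ count the occurrences of $x$ in the first $t$ trials, and let $T_i(x,t)$ count those in which $i$ was selected. In trial $t$ write $x=x_t$ and $m=T(x,t)$. An option with $N=T_i(x,t-1)=0$ has index $+\infty$. Otherwise, with $\bar r$ and $\bar\delta$ the averages of its $N$ samples, its index is

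$$
\bar r-\lambda_t\bar\delta+\sqrt{\frac{2a\log\Gamma}{N}},\qquad 
\Gamma=\min\Big\{\frac mN,\ \frac{B_t\,\ell(N)^2}{m}\Big\}\ge1. \tag{2}
$$

We call the square root the *bonus*. The algorithm selects an option of largest index. The price starts at any $\lambda_1\in J$ and is updated by

$$
\lambda_{t+1}=\Pi_J\Big(\lambda_t+\frac{r_t-\lambda_t\delta_t}{\delta_{\min}\,t}\Big), \tag{3}
$$

where $\Pi_J$ is the projection onto $J$. A trial takes $O(K)$ operations, and $n$ need not be known.

To see the reason for the cap in (2), let $\varepsilon=0$. A persistent mistake of size $\Delta$ at $x$ loses $p(x)\Delta$ per trial. It emerges from the noise after about $(p(x)\Delta)^{-2}$ trials, by which time it has cost $1/(p(x)\Delta)$. The learner can thus afford an error probability of about $p(x)$. Accordingly, when the books balance, $B_t/m=t/m\approx1/p(x)$.

## 3 Some useful lemmata

The letter $C$ denotes constants that depend only on $\eta$. We use the elementary inequalities

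$$
\log\ell(y)\le\log\ell(z)+y/z,\qquad \log\ell(yz)\le\log\ell(y)+\log z\qquad(y,z\ge1). \tag{4}
$$

We also use the maximal Hoeffding–Azuma inequality: if a martingale $Z$ starts at $0$ and its increments have conditional moment generating function at most $e^{\sigma^2\theta^2/2}$, then $\mathbb P(\max_{s\le t}Z_s\ge y)\le e^{-y^2/(2\sigma^2t)}$.

**Lemma 1** *For such a martingale with $\sigma^2=2$ there is a random variable $Q\ge0$ with $\mathbb P(Q>z)\le Ce^{-z^2/8}$ such that $\max_{s\le t}|Z_s|\le w_t+Q\sqrt t$ for all $t$.*

**Proof.** Take the smallest $Q$ for which the last inequality holds. If $Q>z$, then for some $k\ge0$ we have $\max_{s\le2^{k+1}}|Z_s|\ge2^{k/2}\big(4\sqrt{\log\ell(2^k)}+z\big)$. This event has probability at most $2\ell(2^k)^{-2}e^{-z^2/8}$. Now sum over $k$. □

For a pair $(x,i)$, let $d_N=\max_{\lambda\in J}|\bar r-\lambda\bar\delta-\mu_i(x,\lambda)|$, where the averages use its first $N$ samples. For $u>0$ define

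$$
M_i(x,u)=\sup_{N:\,d_N>u}Ne^{Nd_N^2/(2a)},\qquad G_i(x)=\sup_{N\ge1}\frac{e^{Nd_N^2/(2a)}}{\ell(N)^2}\ge1,
$$

with $\sup\emptyset=0$. Note that $M_i(x,u)$ is nonincreasing in $u$, and that $d_N>u$ implies $N\le M_i(x,u)$.

**Lemma 2** *With $\rho=a^{1/3}>1$, we have $\mathbb E\,G_i(x)^\rho\le C$ and $\mathbb E\,M_i(x,u)\le C/u^2$.*

**Proof.** For each nonempty block $\rho^k\le N<\rho^{k+1}$, let $Y_k$ be the maximum of $\sqrt N d_N$ over the block. The maximum defining $d_N$ is attained at an endpoint of $J$. The maximal inequality, used for both endpoints and both signs, gives $\mathbb P(Y_k\ge z)\le4e^{-z^2/(2\rho)}$. Hence $F_k=e^{Y_k^2/(2\rho^2)}$ has expectation at most $C$.

The first claim follows from $G_i(x)^\rho\le\sum_kF_k\,\ell(\rho^k)^{-2}$. For the second, if $d_N>u$ for some $N$ in block $k$, then $Y_k^2>\rho^ku^2$. Therefore

$$
M_i(x,u)\le\sum_k\rho^{k+1}F_k\exp\big(-\tfrac12(\rho^{-2}-\rho^{-3})\rho^ku^2\big),
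$$

and the expectation of this sum is at most $C/u^2$. □

**Corollary 3** *Suppose that in trial $t$, with $x=x_t$ and $m=T(x,t)$, the index of option $j$ is below $\mu_j(x,\lambda_t)-u$. Then $T_j(x,t-1)\le M_j(x,u)$. Moreover, $m\le M_j(x,u)$ or $B_t\le G_j(x)\,m$.*

**Proof.** With $N=T_j(x,t-1)$, the deviation $d_N$ of option $j$ exceeds $u$ plus the bonus. Thus $d_N>u$ and $\Gamma\le e^{Nd_N^2/(2a)}$. The two alternatives correspond to the two terms of the minimum in (2). □

The next lemma relates the books to the accumulated gap.

**Lemma 4** *There is a random variable $Q$ with the tail bound of Lemma 1 such that, for all $t\le n$,*

$$
B_t\le t(1+2Q^2)(1+n\varepsilon^2)+2\bar R_n^2,\qquad 
\bar R_{t-1}^2\le CB_t\big(1+Q^2+\log\ell(t)\big).
$$

**Proof.** Let $Z$ have increments $\max_jq_j(x_s)+[r_s-\lambda_-\delta_s-\mu_{I_s}(x_s,\lambda_-)]$. The first term has mean zero and lies in $[-1,1]$. By Hoeffding's lemma and (A2), Lemma 1 applies to $Z$. Also

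$$
\sum_{s<t}(\lambda_-\delta_s-r_s)=\bar R_{t-1}-(\lambda^*-\lambda_-)\sum_{s<t}\delta_{I_s}(x_s)-Z_{t-1}.
$$

It follows that $D_t\le\bar R_{t-1}+Q\sqrt t$ and $\bar R_{t-1}\le D_t+\varepsilon t+2w_t+Q\sqrt t$. Squaring gives the two claims. □

It remains to control the price.

**Lemma 5** *For $0<u\le1$, the expected number of trials with $|\lambda_t-\lambda^*|>u$ is at most $CSK^2(\delta_{\min}u)^{-4}$.*

**Proof.** We may assume $u<\varepsilon$. Put $\xi_t=\lambda_t-\lambda^*$ and $g_t=\max_j\mu_j(x_t,\lambda_t)-\mu_{I_t}(x_t,\lambda_t)\in[0,2]$. Then

$$
r_t-\lambda_t\delta_t=\Phi(\lambda_t)-g_t+\zeta_t,
$$

where, as in Lemma 4, the partial sums of $\zeta_t$ satisfy Lemma 1 with some variable $Q'$.

If $\xi_{s+1}<0$, the projection in (3) did not lower its argument, so

$$
\delta_{\min}s\,\xi_{s+1}\ge\delta_{\min}s\,\xi_s+\Phi(\lambda_s)-g_s+\zeta_s .
$$

When $\xi_s<0$ we have $\Phi(\lambda_s)\ge-\delta_{\min}\xi_s$, so the first two terms on the right sum to at least $\delta_{\min}(s-1)\xi_s$. When $\xi_s\ge0$ they sum to at least $-1$. If $\xi_{t+1}<0$, we telescope over the maximal run of negative errors ending at $t+1$. Positive errors are treated symmetrically. In both cases,

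$$
\delta_{\min}t\,|\xi_{t+1}|\le1+2w_t+2Q'\sqrt t+\sum_{s\le t}g_s. \tag{5}
$$

Let $v=\delta_{\min}u/6<\varepsilon$. Consider a trial $s\le t$ with $g_s>3v$, in which $x_s=x$, $m=T(x,s)$, and the selected option $i$ has $N$ samples. One of the following holds.

* $N=0$ or $d_N>v$. Then $N\le M_i(x,v)$.
* The bonus exceeds $v$. Then $Nv^2\le2am/N$, so $N\le2\sqrt{T(x,t)}/v$.
* The best option $j$ at price $\lambda_s$ has index below $\mu_j(x,\lambda_s)-v$. Since $B_s\ge v^2m^2$, Corollary 3 gives $m\le M_j(x,v)+G_j(x)/v^2$.

There are thus at most $Y+2K\sqrt{St}/v$ such trials, where

$$
Y=\sum_{x\in\mathcal X}\sum_{i\in\mathcal A}\big(1+2M_i(x,v)+G_i(x)/v^2\big),\qquad \mathbb EY\le CSK/v^2 .
$$

If $|\xi_{t+1}|>u$, then (5) yields $3vt\le1+2Y+2w_t+(2Q'+4K\sqrt S/v)\sqrt t$. Since $w_t\le Ct^{3/4}$, this forces $t\le C(Y/v+Q'^2/v^2+SK^2/v^4)$. Taking expectations completes the proof. □

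## 4 Main results

Write $\Lambda(\Delta)=\log\log(32/\Delta)$, which exceeds $1$ for $\Delta\le2$. We begin with the upper bound.

**Theorem 6** *Under (A1)–(A3), the algorithm (2)–(3) satisfies, for every $n$,*

$$
\mathbb E[R_n]\le(1+22\eta)\,\mathcal H_n+C{\sum_{x,i}}'\,\frac{\log K+\Lambda(\Delta_i(x))}{\Delta_i(x)}
+\frac{CSK^2}{(\delta_{\min}\Delta_{\min})^4}\,\mathbb I\big((1-\delta_{\min})\varepsilon>\eta\Delta_{\min}\big),
$$

*where $C$ depends only on $\eta$.*

**Remark 7** *The last two terms depend on neither $n$ nor $p$. Without advice, the theorem therefore gives logarithmic regret with the usual constant $\sum'2/\Delta_i(x)$, up to the factor $1+22\eta$.*

*For $S=1$, $\varepsilon=0$ and fixed $K$, it improves the factor $\log(1/\Delta)$ of Garivier et al. [2019] to $\log\log(1/\Delta)$. With two arms, since also $\mathbb E[R_n]\le n\Delta$, we get $\sup_\Delta\Delta\,\mathbb E[R_n]=O(\log\log n)$. This disproves the $\log n$ lower bound stated as Theorem 8 of Bubeck et al. [2013], whose proof was withdrawn in an erratum.*

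**Proof.** Call trial $t$ *mispriced* if $(1-\delta_{\min})|\lambda_t-\lambda^*|>\eta\Delta_{\min}$. There are no such trials when the indicator in the theorem vanishes. Otherwise Lemma 5 bounds their expected contribution to $\bar R_n$ by the last term. In every other trial, differences between options at price $\lambda_t$ are within $\eta\Delta_{\min}$ of the differences at price $\lambda^*$. From now on we count only these other trials.

Let $R=\mathbb E\bar R_n\le2n$. Fix a suboptimal pair $(x,i)$, and write $\Delta=\Delta_i(x)$, $u=\eta\Delta$, $p=p(x)$ and $L=L_i(x)$. We divide the trials $t\le n$ in which this pair is used into three kinds. As before, $m=T(x,t)$ and $N=T_i(x,t-1)$.

*First kind: $N=0$ or $d_N>u$.* There are at most $1+M_i(x,u)$ such trials. By Lemma 2 their expected cost is at most $C/\Delta$.

*Second kind: $N\ge1$ and the bonus is at least $\Delta-4u$.* Here $N\le A\log\Gamma$, where $A=2a(1-4\eta)^{-2}\Delta^{-2}$.

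Let $t_k$ be the trial in which $x$ occurs for the $k$th time, and let $V=\sup_kp\,t_k/k$. The averages $t_k/k$ of i.i.d. geometric variables form a reverse martingale, so Doob's inequality gives $\mathbb EV^2\le8$. By definition, $t/m\le V/p$.

Suppose that $N\ge\Delta^{-2}$, so that $m/N\le m\Delta^2$. Lemma 4 and the inequality $\min\{\alpha,\beta+\gamma\}\le\beta+\sqrt{\alpha\gamma}$ give $\Gamma\le\ell(N)^2\,\Gamma^*$, where

$$
\Gamma^*=e+\min\Big\{T(x,n)\Delta^2,\ \ V(1+2Q^2)\frac{1+n\varepsilon^2}{p}+2\Delta\bar R_n\Big\}.
$$

By (4), $2A\log\ell(N)\le2A\log\ell(2A/\eta)+\eta N$. Hence every trial of the second kind, including those with $N<\Delta^{-2}$, satisfies

$$
(1-\eta)N\le A\log\Gamma^*+C\Lambda(\Delta)/\Delta^2 .
$$

The right side does not depend on $t$, and different uses of the pair have different $N$. So the same bound holds for $1-\eta$ times the number of these trials. Moreover $\mathbb E\Gamma^*\le Ce^L(1+p\Delta R)$. By Jensen's inequality their expected cost is at most

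$$
\frac{2c}{\Delta}\big(L+\log(1+p\Delta R)\big)+\frac{C\Lambda(\Delta)}{\Delta},\qquad c=\frac{1+\eta}{(1-\eta)(1-4\eta)^2}.
$$

Now apply $\log(1+z)\le\log y+z/y$, valid for $y\ge1$, with $y=2cK/\eta$. The expected cost is at most

$$
\frac{2cL}{\Delta}+C\,\frac{\log K+\Lambda(\Delta)}{\Delta}+\frac{\eta\,p(x)}{K}\,R. \tag{6}
$$

The last term accounts for exploration at $x$ provoked by losses anywhere in the system. Its sum over all pairs is at most $\eta R$.

*Third kind: the remaining trials.* Here the index of $i$ is below $\mu_i(x,\lambda_t)+\Delta-3u$. Every $j$ with $\Delta_j(x)\le u$ has $\mu_j(x,\lambda_t)\ge\mu_i(x,\lambda_t)+\Delta-2u$. Since $i$ was selected, Corollary 3 applies to all these $j$. Put

$$
m_0=1+\sum_{j:\,\Delta_j(x)\le u}M_j(x,u).
$$

Suppose first that $m>2m_0$. At least $m-m_0$ earlier occurrences of $x$ were met with an option of gap above $u$, so $\bar R_{t-1}\ge um/2$. Corollary 3 for the optimal option $j$ gives $t\le B_t\le Gm$, where $G=G_j(x)$. Combining these facts with Lemma 4,

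$$
m\le W\big(1+Q^2+\log\ell(Gm)\big),\qquad W=CG/u^2\ge1 .
$$

By (4) this implies $m\le2W(1+Q^2+\log\ell(2GW))$, which also bounds the number of these trials. By (4), Hölder's inequality and Lemma 2, the expectation of this bound is at most $C\Lambda(\Delta)/\Delta^2$. The expected cost is at most $C\Lambda(\Delta)/\Delta$.

The trials with $m\le2m_0$ are counted jointly for all options at $x$ with $\gamma/2<\Delta_i(x)\le\gamma$, where $\gamma\in\{2,1,\frac12,\dots\}$. For one such class there are at most $2+2\sum_{j:\Delta_j(x)\le\gamma}M_j(x,\eta\gamma/2)$ of them. Let $k_\gamma$ be the number of options with $0<\Delta_j(x)\le\gamma$. By (A3) and Lemma 2, a nonempty class costs at most $Ck_\gamma/\gamma$ in expectation. Summing over $\gamma$ and $x$ gives at most $C\sum'1/\Delta_i(x)$.

Adding all contributions, $R$ is at most $c\mathcal H_n+\eta R$ plus the last two terms of the theorem. Finally, $c/(1-\eta)\le(1+\eta)/(1-10\eta)\le1+22\eta$. □

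We turn to lower bounds. A policy can have zero regret in any one environment, so we perturb a given environment at random. We call an environment *Gaussian* if its delays are deterministic and its rewards are normal with variance one.

**Theorem 8** *Fix $\eta\in(0,1/20]$, $n$, $p$, an interval $J$ of length $\varepsilon\le1/4$, and delays satisfying (A1). Assume that $n\varepsilon^2\le1$ or that all delays equal $1$. Fix relative values $|q_i(x)|\le1/4$ that satisfy (A3) and $\sum_xp(x)\max_iq_i(x)=0$, and compute $\mathcal H_n$ from them.*

*There is a random Gaussian environment $\nu$ with this $p$ and these delays, satisfying (A1)–(A3) and with optimal gain in $J$, such that*

*(i) the average of $\mathcal H_n(\nu)$ is at most $(1+\eta)\mathcal H_n$;*

*(ii) for every allocation policy, the average of $\mathbb E_\nu[R_n]$ is at least*

$$
(1-5\eta)\,\mathcal H_n-{\sum_{x,i}}'\,\frac{2\log(16K/\eta^3)}{\Delta_i(x)} .
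$$

**Remark 9** *Once all $L_i(x)\ge\eta^{-1}\log(16K/\eta^3)$, every policy has regret at least $(1-7\eta)\mathcal H_n(\nu)$ in some environment $\nu$.*

*For example, let $p$ be uniform, let $K$ be fixed and the gaps bounded away from zero, and take $n=S^\alpha$ and $\varepsilon=S^{-\beta}$ with $\alpha>1$ and $0<\beta\le\infty$. As $S\to\infty$, the bounds of Theorems 6 and 8 are both $(1+O(\eta)+o(1))\mathcal H_n$, and*

$$
L_i(x)\sim\min\{\alpha-1,\ 1+(\alpha-2\beta)_+\}\,\log S .
$$

**Proof.** For a suboptimal pair $z=(x,i)$ write $\Delta=\Delta_i(x)$, $p=p(x)$ and $L=L_i(x)$. Define an excess $h_z$ and a horizon $n_z$ by

$$
\begin{aligned}
&h_z=\eta\Delta, && n_z=\min\{n,\lceil(p\Delta)^{-2}\rceil\} &&\text{if } n\varepsilon^2\le1,\\
&h_z=\eta\min\{\Delta,\varepsilon/p\}, && n_z=n &&\text{if } n\varepsilon^2>1 .
\end{aligned}
$$

In both cases,

$$
n_z\,p\,h_z^2\ge\tfrac12\eta^2(e^L-e). \tag{7}
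$$

*The random environment.* Independently for each $x$, promote at most one suboptimal option, choosing $z=(x,i)$ with probability $\pi_z=\eta h_z/(K\Delta)$. With probability at least $1-\eta$, nothing is promoted at $x$. Promotion replaces $q_i(x)$ by $\max_jq_j(x)+h_z$. Call the resulting values $q'_i(x)$, and let $\Sigma=\sum_xp(x)\max_iq_i'(x)\in[0,1/40]$.

A common shift $s$ keeps the gain in $J$. If $n\varepsilon^2\le1$, let $s=\Sigma$. Otherwise let $s$ be the largest point of the grid $\varepsilon(U+\mathbb Z)$ not exceeding $\Sigma$, where $U$ is an independent uniform variable on $[0,1]$. The mean rewards of $\nu$ are

$$
r_i(x)=q'_i(x)-s+\lambda_-\delta_i(x).
$$

In the first case the optimal gain is $\lambda_-$. In the second case the delays are $1$, so it is $\lambda_-+\Sigma-s\in J$. In both cases the gaps are those of $q'$. Since $|s|\le1/4$, (A2) holds.

*Proof of (i).* Let $f(\Delta)$ be the summand of (1), as a function of the gap. It is nonincreasing, because $(e+y)\log(e+y)\ge2y$ for $y\ge0$. Also, $\Delta f(\Delta)$ is nondecreasing. Promoting $z$ increases the gaps of the other suboptimal options and gives the formerly optimal option the gap $h_z$. The average of $\mathcal H_n(\nu)$ therefore exceeds $\mathcal H_n$ by at most $\sum'\pi_zf(h_z)\le\sum'\pi_z(\Delta/h_z)f(\Delta)\le\eta\mathcal H_n$.

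*Proof of (ii).* Fix $z=(x,i)$, and condition on $U$ and on the promotions away from $x$. Let $\nu_0$ be the environment with no promotion at $x$, and $\nu_1$ the one in which $z$ is promoted. Put

$$
k_0=\mathbb E_{\nu_0}T_i(x,n_z),\qquad k_1=\mathbb E_{\nu_1}[T(x,n_z)-T_i(x,n_z)].
$$

Splitting $\bar R_n$ according to the side information shows that the average regret is at least the sum over $z$ of the averages of

$$
X_z=(1-\eta)\Delta k_0+\pi_zh_zk_1\ \ge\ (1-2\eta)\Delta k_0+\pi_zh_z(k_0+k_1).
$$

Let $s_0$ and $s_1$ be the shifts of $\nu_0$ and $\nu_1$. In the first case $s_1-s_0=ph_z$, so $n_z(s_1-s_0)^2/2\le\eta^2$. In the second case $s_1=s_0$ with probability $1-ph_z/\varepsilon\ge1-\eta$ over $U$, and we restrict attention to this event. The mean rewards of $z$ in the two environments differ by at most $(1+\eta)\Delta$, and all other means differ by $s_1-s_0$. By the chain rule, the Kullback–Leibler divergence between the laws of the first $n_z$ trials is at most $\kappa k_0+\eta^2$, where $\kappa=(1+\eta)^2\Delta^2/2$.

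The Bretagnolle–Huber inequality states that $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$ [Lattimore and Szepesvári, 2020, Theorem 14.2]. As in [Bubeck *et al.*, 2013, Theorem 6], we apply it in each trial, here to the event $\{I_t=i\}$ conditionally on $x_t=x$. Since $x_t$ is independent of the past, summing over $t\le n_z$ gives

$$
k_0+k_1\ge\tfrac14n_zp\,e^{-\kappa k_0}.
$$

Let $y=\kappa k_0$ and $b=\pi_zh_zn_zp\kappa/(4\Delta)$. Then

$$
X_z\ge(1-2\eta)\frac\Delta\kappa\,(y+be^{-y})\ge(1-2\eta)\frac\Delta\kappa\log(1+b),
$$

because $y+be^{-y}\ge\log(e^y+b)$. By (7), $b\ge\eta^3(e^L-e)/(16K)$, and hence $\log(1+b)\ge L-\log(16K/\eta^3)$. The claim follows, since $(1-\eta)(1-2\eta)(1+\eta)^{-2}\ge1-5\eta$. □

Finally, the iterated logarithm in Theorem 6 cannot be dropped. Let $\mathcal X=\{x,x'\}$, $p(x)=p\le1/4$, $K=2$ and $J=\{0\}$. Let $\nu_\theta$ be the Gaussian environment with unit delays and mean rewards $(0,\theta)$ at $x$ and $(-p\theta_+/(1-p),-1)$ at $x'$. Its optimal gain is $0$, and $|\theta|\mathcal H_n=O(\log(1/p))$ for $0<|\theta|\le1/2$.

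**Theorem 10** *There is an absolute constant $c>0$ such that, for every policy and every $\gamma\in(0,1/4]$,*

$$
A:=1+\sup\big\{|\theta|\,\mathbb E_\theta[R_n]:\ n\ge1,\ \gamma\le|\theta|\le\tfrac12\big\}\ \ge\ c\min\{1/p,\ \log\log(1/\gamma)\}.
$$

**Proof.** The second half of the argument follows the multi-scale method of Farrell [1964]. Let $c_0=1/144$. We may assume that $Ap\le c_0/64$. Let $N\le\infty$ be the total number of uses of $(x,2)$.

Put $k=c_0/\gamma^2$ and $n=\lceil c_0/(p\gamma)^2\rceil$, so that $np\ge4k$. If $T_2(x,n)\le k$, then $T(x,n)<np/2$ or $T_1(x,n)\ge np/4$. The inequalities of Chebyshev and Markov give

$$
\mathbb P_\gamma\big(T_2(x,n)\le k\big)\le\frac4{np}+\frac{4A}{np\gamma^2}\le\frac{8Ap}{c_0}\le\frac18 .
$$

This event is determined by the first $\lfloor k\rfloor$ rewards of $(x,2)$, the first $n$ rewards of $(x',1)$, and variables whose law does not depend on $\theta$. The divergence between the laws of these variables under $\nu_\gamma$ and $\nu_0$ is at most $k\gamma^2/2+2np^2\gamma^2\le1/32$. By Pinsker's inequality, $\mathbb P_0(N\le k)\le1/4$.

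Now let $\Delta\in[\gamma,1/2]$. The environments $\nu_{-\Delta}$ and $\nu_0$ differ only at $(x,2)$. The same reasoning gives $\mathbb P_{-\Delta}(N\le c_0/\Delta^2)\le1/4+1/24$. Also $\mathbb E_{-\Delta}N\le A/\Delta^2$. Hence the event

$$
E_\Delta=\{c_0/\Delta^2<N\le5A/\Delta^2\}
$$

has $\mathbb P_{-\Delta}(E_\Delta)\ge1/2$. It involves at most $5A/\Delta^2$ rewards of $(x,2)$. The data processing inequality therefore gives $\frac12\log(1/\mathbb P_0(E_\Delta))-\log2\le5A/2$, that is, $\mathbb P_0(E_\Delta)\ge e^{-5A}/4$.

For $\Delta_j=\frac12(720A)^{-j/2}$, $j\ge0$, these events are disjoint, and at least $2\log(1/(2\gamma))/\log(720A)$ of the $\Delta_j$ lie in $[\gamma,1/2]$. Thus $\log(1/(2\gamma))\le2e^{5A}\log(720A)$, which proves the claim. □

## 5 Conclusions and further work

We determined, to leading order, how much a known optimal gain reduces the regret in continuous time associative bandit problems. The advice lets the learner check all its decisions at once, but a mistake on a rare task type takes long to show. Each type must therefore still be explored to the confidence level $\log(1/p(x))$, and an uncertainty $\varepsilon$ in the advice adds $\log(1+n\varepsilon^2)$. Neither term pushes exploration beyond its classical level.

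Several questions remain. When $n\varepsilon^2>1$, our lower bound is proved only for unit delays. We do not claim that the $\log K$ term or the last term of Theorem 6 is sharp. The leading constant is optimal for the sub-Gaussian class, and we expect a Kullback–Leibler index to give the corresponding constant for other reward families. It would also be interesting to know whether, in semi-Markov decision problems, the role of $p$ is taken by the stationary distribution of the optimal policy.

## References

[Audibert and Bubeck, 2009] J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. In *COLT*, 2009.

[Boursier *et al.*, 2021] E. Boursier, T. Garrec, V. Perchet, and M. Scarsini. Making the most of your day: online learning for optimal allocation of time. In *NeurIPS*, 2021.

[Bubeck and Liu, 2013] S. Bubeck and C.-Y. Liu. Prior-free and prior-dependent regret bounds for Thompson sampling. In *NIPS*, 2013.

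[Bubeck *et al.*, 2013] S. Bubeck, V. Perchet, and P. Rigollet. Bounded regret in stochastic multi-armed bandits. In *COLT*, 2013. arXiv:1302.1611. See also the authors' erratum.

[Farrell, 1964] R. H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. *Annals of Mathematical Statistics*, 35:36–72, 1964.

[Feng *et al.*, 2025] Q. Feng, T. Ma, and R. Zhu. Satisficing regret minimization in bandits. In *ICLR*, 2025.

[Garivier *et al.*, 2019] A. Garivier, P. Ménard, and G. Stoltz. Explore first, exploit next: the true shape of regret in bandit problems. *Mathematics of Operations Research*, 44:377–399, 2019.

[György *et al.*, 2007] A. György, L. Kocsis, I. Szabó, and Cs. Szepesvári. Continuous time associative bandit problems. In *IJCAI*, 2007.

[Hajiabolhassan and Ortner, 2023] H. Hajiabolhassan and R. Ortner. Online regret bounds for satisficing in MDPs. In *European Workshop on Reinforcement Learning*, 2023.

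[Jamieson *et al.*, 2014] K. Jamieson, M. Malloy, R. Nowak, and S. Bubeck. lil' UCB: an optimal exploration algorithm for multi-armed bandits. In *COLT*, 2014.

[Lai, 1987] T. L. Lai. Adaptive treatment allocation and the multi-armed bandit problem. *Annals of Statistics*, 15:1091–1114, 1987.

[Lai and Robbins, 1984] T. L. Lai and H. Robbins. Asymptotically optimal allocation of treatments in sequential experiments. In *Design of Experiments: Ranking and Selection*, pages 127–142, 1984.

[Lai and Robbins, 1985] T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6:4–22, 1985.

[Lattimore and Szepesvári, 2020] T. Lattimore and Cs. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[Michel *et al.*, 2023] T. Michel, H. Hajiabolhassan, and R. Ortner. Regret bounds for satisficing in multi-armed bandit problems. *Transactions on Machine Learning Research*, 2023.

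[Neely, 2021] M. J. Neely. Fast learning for renewal optimization in online task scheduling. *Journal of Machine Learning Research*, 22, 2021.
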